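# Precision versus Recall and the Cost of Class Imbalance in Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba and Le showed that when positive examples occur at rate $\mu$, learning to high precision and recall takes $1/\mu$ times as much data as learning to high accuracy. Their analysis assumes precision above $1/2$, uses one tolerance for both measures, and loses a constant factor in the error when no classifier is perfect. They asked whether the overhead for additive-error agnostic learning is $1/\mu$ or $1/\mu^2$. In this work we remove all three restrictions. Allowing randomized classifiers, we determine the minimax sample complexity up to a universal constant, as a function of the imbalance, the VC-dimension, the confidence, the target precision and recall, and a separate small tolerance for each. The tolerance for recall may be zero. For fixed targets, the overhead is $1/\mu$ when the tolerances are comparable. It grows to $\log(1/\mu)/\mu^2$ as the tolerance for recall vanishes. Our lower bounds match for halfspaces, and match up to one logarithmic factor for every class of VC-dimension at least four.

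## 1 Introduction

The *sample complexity* of a learning task is the number of examples needed to solve it reliably. For accuracy, this quantity is now known up to constant factors. Hanneke (2016) settled the realizable case, in which some classifier in the given family is perfect. For the agnostic case, following Hanneke, Larsen, and Zhivotovskiy (2024) and Asilis, Høgsgaard, and Velegkas (2025), Mathiasen, Qian, and Zhivotovskiy (2026) obtained the optimal bound at every value of the best attainable error.

Less is known about precision and recall, the usual measures when the positive class is rare. Juba and Le (2019) proved that for a classifier with precision above $1/2$, the larger of the precision and recall errors is within a factor of three of the error rate divided by the base positive rate $\mu$. They deduced that the realizable sample complexity is $\Theta((d+\log\frac1\delta)/(\mu\epsilon))$ for VC-dimension $d$, error $\epsilon$, and confidence $1-\delta$. In the agnostic case, their upper and lower bounds concern approximation ratios a factor of nine apart. They left additive error open, and asked whether its overhead is $1/\mu$ or $1/\mu^2$. Diochnos and Trafalis (2021) also reduce precision and recall to accuracy. Diochnos, Lin, and Yu (2026) extend that reduction to random label noise, and name misspecified models and unequal tolerances as open directions. Aghbalou, Portier, and Sabourin (2023) give imbalance-dependent bounds for a single balanced risk, and Cohen et al. (2024) study precision and recall in a different, set-valued model.

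The two kinds of error are treated separately in Neyman-Pearson classification (Cannon et al., 2002; Scott and Nowak, 2005; Kalan and Kpotufe, 2024). Scott, Bellala, and Willett (2009) carry that approach over to precision and recall. Rigollet and Tong (2011) study constraints that must hold without slack, and Kalan, Deng, and Hamidi (2026) remove slack by randomization in a model with abstention. The standard method is to estimate the errors uniformly over the family and then correct for the estimation error. As we explain in Section 2, this gives an overhead of $1/\mu^3$ when no recall may be lost.

Our main result, Theorem 1, gives matching upper and lower bounds for every recall level and every precision level from $64\mu$ upward. It has the following consequence. Suppose that some classifier in the family attains a fixed precision and recall. We may fall short of these by $\Delta_{\rm prec}>0$ and $\Delta_{\rm rec}\ge0$. Then the minimax sample complexity is

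$$\Theta\left(\frac{d\log(2/\rho)+\log(1/\delta)}{\mu\,\rho\,\Delta_{\rm prec}^2}\right),\qquad \rho=\min\left\{1,\ \mu+\frac{\Delta_{\rm rec}}{\Delta_{\rm prec}}\right\}.\tag{1}$$

Thus both exponents proposed by Juba and Le occur, and the ratio of the tolerances decides between them. The theorem also recovers their realizable upper bound and closes their factor of nine. Our learner outputs a randomized classifier, and we show that this is unavoidable at $\Delta_{\rm rec}=0$. We make no claim about running time.

The upper bound encloses the unknown good classifier in a sequence of learned regions, and damps predictions by a different amount in each region. It uses a constant-factor agnostic learner and the relative deviation bound of Li, Long, and Srinivasan (2001). It also borrows four ideas: rejection sampling to simulate costs (Zadrozny, Langford, and Abe, 2003), running a learner on every labeling of a sample (Hopkins et al., 2022), doubling weights (Clarkson, 1995), and improving an empirical optimum with a second classifier (Audibert, 2007; Bousquet and Zhivotovskiy, 2021). The lower bounds use standard testing inequalities (Tsybakov, 2009).

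Section 2 explains why recall needs its own tolerance. Section 3 states and proves the main theorem, and Section 4 looks more closely at exact recall. Section 5 draws practical conclusions, and Section 6 lists open questions.

## 2 The Importance of Recall

This section is informal, and the proofs do not depend on it.

### 2.1 Recall Is a Requirement in Screening

Consider a screening program that is required to detect a stated fraction of the cases of a disease. Its operator may accept slightly more false alarms than the best rule would raise, while being unable to accept any shortfall in recall. A bound on the larger of the two errors cannot express this requirement. Moreover, if the disease is rare, a screen with precision $5\%$ may be very useful, and it lies well outside the range of an analysis that assumes precision above $1/2$.

### 2.2 Lost Recall Is Expensive to Recover

We can always raise recall by *padding* a classifier at a rate $\gamma$, that is, by changing each negative prediction to a positive one with probability $\gamma$. Under imbalance this is costly. If $\mu=10^{-4}$ and the precision and recall are both $50\%$, then padding the recall to $51\%$ lowers the precision to about $0.25\%$.

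In general we can afford only $\gamma\approx\mu\Delta_{\rm prec}$. With $n$ examples, uniform estimates of recall have error about $\sqrt{d/(\mu n)}$. Covering this error by padding takes $n\approx d/(\mu^3\Delta_{\rm prec}^2)$. Our learner saves a factor of nearly $1/\mu$ by first padding the places where a competing classifier could be doing better.

## 3 The Two Tolerances Determine the Cost of Imbalance

### 3.1 Relating Tolerances, Imbalance, and Sample Size

Let $D$ be a distribution on pairs $(x,y)\in X\times\{0,1\}$ with $\Pr[y=1]=\mu$. A *randomized classifier* is a function $h:X\to[0,1]$ giving the probability of a positive prediction. We identify sets with their indicators and write

$$P(h)=\mathbb E[y\,h(x)],\qquad N(h)=\mathbb E[(1-y)\,h(x)].$$

The true positive, false positive, and false negative masses of $h$ are $P(h)$, $N(h)$, and $P(1-h)$. Its recall is $P(h)/\mu$, and its precision is $P(h)/(P(h)+N(h))$.

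Throughout, $\mathcal C$ is a family of Boolean classifiers of VC-dimension $d\ge1$, subject to the usual measurability conventions. We take $\delta\le1/8$ and put $L=\log(1/\delta)$. Implied constants are universal unless we say otherwise.

**The task.** The learner is given $\mu$, targets $p,r\in(0,1)$ with $p\ge\mu$, and tolerances $\Delta_{\rm prec}\in(0,p)$ and $\Delta_{\rm rec}\ge0$. Call $D$ *feasible* if some $c\in\mathcal C$ has precision at least $p$ and recall at least $r$. On every feasible $D$ with base rate $\mu$, the learner must, with probability at least $1-\delta$, output $h$ with precision at least $p-\Delta_{\rm prec}$ and recall at least $r-\Delta_{\rm rec}$. Let $m_{\mathcal C}$ be the least number of examples with which this is possible.

Put $\omega=(1-p)/p$. A classifier that meets the targets exactly has true positive, false negative, and false positive masses

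$$t=r\mu,\qquad a=(1-r)\mu,\qquad b=\omega t.$$

Define the relative tolerances

$$\alpha=\frac{\Delta_{\rm rec}}{1-r},\qquad \beta=\frac{\Delta_{\rm prec}}{(1-p)(p-\Delta_{\rm prec})}.$$

For $h$ with $P(h)>0$, the two requirements are then equivalent to

$$P(1-h)\le(1+\alpha)a,\qquad N(h)\le(1+\beta)\,\omega P(h).\tag{2}$$

Since $p\ge\mu$, we have $b\le r\le t/a$. Let $\alpha_*$ be the point of $[\beta b,\ \beta t/a]$ nearest to $\alpha$, and set

$$k=\max\left\{\frac{\alpha_*}{\beta},\frac{\beta}{\alpha_*}\right\},\qquad \Phi=\max\{\alpha_*,\beta\}\cdot\min\{\alpha_*a,\ \beta b\}.$$

**Theorem 1** *For every $\mathcal C$ and all $0\le\alpha\le1$ and $0<\beta\le1$,*

$$m_{\mathcal C}=O\left(\frac{d\log(2k)+\log(1/\delta)}{\Phi}\right).$$

*Conversely, suppose that $p\ge64\mu$, $\beta\le1/200$, and $\Delta_{\rm rec}\le\min\{r,1-r\}/200$. Then:*

1. *Every $\mathcal C$ with $d\ge4$ has $m_{\mathcal C}=\Omega((d+\log(1/\delta))/\Phi)$.*
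2. *Halfspaces in $\mathbb R^{d-1}$, for $d\ge5$, have $m_{\mathcal C}=\Omega((d\log(2k)+\log(1/\delta))/\Phi)$. For every $d\ge1$, so does some class of VC-dimension $d$.*

We prove the upper bound in Sections 3.2–3.4 and the lower bounds in Section 3.5.

### 3.2 Two Known Bounds and Their Consequences

The first result follows from Theorem 1.1 of Asilis, Høgsgaard, and Velegkas (2025), and also from Theorem 1 of Mathiasen, Qian, and Zhivotovskiy (2026).

**Theorem 2 (Asilis, Høgsgaard, and Velegkas)** *There is a learner that, given $n$ examples from any distribution, with probability $1-\delta$ returns a Boolean classifier with error rate $O(\inf_{c\in\mathcal C}\Pr[c(x)\ne y]+(d+L)/n)$.*

**Lemma 3 (Coarse classifier)** *Let $a,b\in(0,1]$ and $\tau=\min\{a,b\}$. Suppose that some $c\in\mathcal C$ has $P(1-c)\le a$ and $N(c)\le b$. From $\lceil(d+L)/\tau\rceil$ examples we can find a set $H$ that, with probability $1-\delta$, satisfies $P(H^c)=O(a)$ and $N(H)=O(b)$.*

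**Proof:** Add a point $\bot$ on which every member of $\mathcal C$ is zero. Retain each positive example with probability $\tau/a$ and each negative example with probability $\tau/b$. Replace the others by $(\bot,0)$. On the resulting distribution $c$ has error at most $2\tau$, so Theorem 2 gives a set $H$ with error $O(\tau)$. This error is at least $(\tau/a)P(H^c)+(\tau/b)N(H)$. ■

Hats denote averages over a sample.

**Theorem 4 (Li, Long, and Srinivasan)** *Let $\mathcal F$ be a family of $[0,1]$-valued functions of pseudo-dimension at most $d$, and let $\eta,\zeta\in(0,1]$. Given at least $C(d\log(2/\zeta)+L)/(\eta^2\zeta)$ examples, where $C$ is universal, with probability $1-\delta$ every $f\in\mathcal F$ satisfies $|\hat{\mathbb E}f-\mathbb Ef|\le\eta(\hat{\mathbb E}f+\mathbb Ef+\zeta)$.*

**Lemma 5 (Local deviations)** *Suppose also that all $f\in\mathcal F$ vanish outside a fixed event of probability at most $M$, and let $0<w\le\min\{M,1\}$. Given $n\ge C'(d\log(2M/w)+L)/(\eta^2w)$ examples, where $C'$ is universal, with probability $1-\delta$ every $f\in\mathcal F$ satisfies*

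$$|\hat{\mathbb E}f-\mathbb Ef|\le\eta\big(\min\{\hat{\mathbb E}f,\mathbb Ef\}+w\big).$$

**Proof:** We may assume $M\le1$, and enlarge the event with an independent coin so that its probability is exactly $M$. By Chernoff's bound, with probability $1-\delta/2$ the number of examples in the event is within a factor $1\pm\eta/16$ of $nM$. Apply Theorem 4 to these examples with parameters $\eta/16$, $w/M$, and $\delta/2$. Let $e$ be $M$ times the average of $f$ over them. Then

$$|e-\mathbb Ef|\le\tfrac{\eta}{16}(e+\mathbb Ef+w),\qquad |\hat{\mathbb E}f-e|\le\tfrac\eta{16}e.$$

These give $|\hat{\mathbb E}f-\mathbb Ef|\le\frac\eta4(\mathbb Ef+w)$, which in turn gives $\mathbb Ef+w\le\frac43(\hat{\mathbb E}f+w)$. ■

In each of our applications, $f(x,y)$ is a fixed function of $(x,y)$ and one bit, either $g(x)$ or $g(x)(1-g'(x))$ with $g,g'\in\mathcal C$. The pseudo-dimension is at most the VC-dimension of these bits, which is $O(d)$.

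### 3.3 Enclosing an Unknown Classifier

The next lemma captures nearly all the true positives of an unknown classifier in a region of controlled negative mass. It is important that the logarithm in its sample size does not involve $a$ or $b$.

**Lemma 6 (Enclosure)** *Let $a,b\in(0,1]$, $s\ge1$, and $K_s=d\log(2s)+L$. Fix $c\in\mathcal C$ with $P(1-c)\le a$ and $N(c)\le b$. From $O(K_s/\min\{a/s,b\})$ examples, without knowing $c$, we can find a set $U$ that with probability $1-\delta$ satisfies*

$$P(c\setminus U)\le a/s,\qquad N(U)=O(sb).$$

**Proof:** By rescaling $s$ and $\delta$, it suffices to obtain $O(a/s)$ and $O(sb)$ with probability $1-O(\delta)$. We use the following form of Chernoff's bound. If $Z$ is a sum of adapted $[0,1]$-valued variables and $\bar Z$ is the sum of their conditional means, then each of

$$Z\le2\bar Z+L,\qquad \bar Z\le2Z+2L\tag{3}$$

holds with probability $1-\delta$. Each step below uses fresh examples. We begin by obtaining $H$ from Lemma 3.

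*Step 1: a short list.* Modify $D$ by replacing every positive example outside $c\setminus H$ by $(\bot,0)$. On this distribution $c$ has no false negatives. Lemma 3, run with parameters $a/s$ and $b$, would therefore return a set $G^*$ with

$$P((c\setminus H)\setminus G^*)=O(a/s),\qquad N(G^*)=O(b).$$

We cannot make this modification, since we do not know $c$. Instead, we draw the examples and toss the retention coins of Lemma 3 first. We then complete the run once for each labeling by $\mathcal C$ of the retained positives outside $H$. The resulting list $\mathcal G$ contains $G^*$.

With $\tau=\min\{a/s,b\}$, the expected number of these positives is

$$\lceil(d+L)/\tau\rceil\cdot(\tau s/a)\cdot P(H^c)=O(s(d+L)).$$

By (3), their actual number obeys the same bound. Sauer's lemma then gives $\log|\mathcal G|\le d\log(O(s(1+L/d)))=O(K_s)$.

*Step 2: pruning.* Draw $\lceil K_s/b\rceil$ examples, and delete each $G\in\mathcal G$ with $\hat N(G)>Cb$ for a sufficiently large constant $C$. By (3), $G^*$ survives. By (3) and a union bound over $\mathcal G$, every survivor has $N(G)=O(b)$.

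*Step 3: merging.* Give each survivor weight one, and process $T=\lceil sK_s/a\rceil$ examples in order. Before the $i$th example, let $U_i$ be the set of points $x$ such that the survivors containing $x$ carry at least a $1/s$ fraction of the total weight. If the example is positive and lies outside $H\cup U_i$, double the weight of every survivor containing it. Markov's inequality gives $N(U_i)=O(sb)$ for every $i$.

Each update multiplies the total weight by at most $1+1/s$. By (3), only $O(sK_s)$ of the examples are positives outside $H$. The final total weight is thus $e^{O(K_s)}$, so the weight of $G^*$ is doubled $O(K_s)$ times. Its conditional probability of being doubled in round $i$ is $P(G^*\setminus(H\cup U_i))$. Hence, by (3),

$$\sum_{i=1}^T P(G^*\setminus(H\cup U_i))=O(K_s).$$

Let $U$ consist of $H$ and the points that lie in at least half of the sets $U_i$. Then $N(U)=O(sb)$ and $P(G^*\setminus U)=O(K_s/T)=O(a/s)$. Finally, $c\setminus U\subseteq((c\setminus H)\setminus G^*)\cup(G^*\setminus U)$. ■

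### 3.4 Trading False Positives for False Negatives

We now show that a relative slack of $\varepsilon$ in false positives pays for a relative slack of only $\varepsilon/k$ in false negatives. The sample size grows like $k\log k$, where uniform estimation would give $k^2$.

**Theorem 7** *Let $a,b,\varepsilon\in(0,1]$ and $k\ge1$. Put $\lambda=a/k$ and $K=d\log(2k)+L$. There is a learner using $O(K/(\varepsilon^2\min\{\lambda,b\}))$ examples with the following property. For each $c\in\mathcal C$ with $P(1-c)\le a$ and $N(c)\le b$, with probability $1-\delta$ its output satisfies*

$$P(h)\ge P(c)-\varepsilon\lambda,\qquad N(h)\le(1+\varepsilon)b.$$

**Proof:** By rescaling, it suffices to obtain errors $O(\varepsilon\lambda)$ and $O(\varepsilon b)$ with probability $1-O(\delta)$, for $\varepsilon=4^{-J}$ with an integer $J\ge2$. Put $\eta_j=2^j\varepsilon\le1/4$ for $0\le j\le J$.

*Step 1: layers.* Obtain $H$ from Lemma 3. For each $j=0,\dots,J$, apply Lemma 6 twice with failure probability $2^{-j}\delta$. The first application uses $s=4^jk$. The second uses $s=4^j$, with the labels exchanged and the class complemented. We obtain sets $U_j,V_j$ with

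$$P(c\setminus U_j)\le4^{-j}\lambda,\qquad N(U_j)=O(4^jkb),$$

$$N((X\setminus c)\setminus V_j)\le4^{-j}b,\qquad P(V_j)=O(4^ja).$$

This takes $O(\sum_{j\le J}(j+1)4^jK/\min\{\lambda,b\})$ examples, which is within budget because $(J+1)4^J\le\varepsilon^{-2}$. Condition on these sets and their guarantees.

Let $A_j$ be the set of points outside $H$ that lie in $U_j$ and in no earlier $U_i$. Let $B_j$ be the set of points in $H$ that lie in $V_j$ and in no earlier $V_i$. Define

$$u=1_{A_0}+\sum_{j=1}^J(1-\eta_j)1_{A_j},\qquad v=\sum_{j=0}^J(1-3\eta_j)1_{B_j}.$$

For $g\in\mathcal C$, define the randomized classifier

$$\tilde g=1_H-v(1-g)+ug.$$

It damps the negative predictions of $g$ inside $H$ and its positive predictions outside $H$. For $j\ge1$, the layer $A_j$ avoids $U_{j-1}$ and the layer $B_j$ avoids $V_{j-1}$. Damping therefore costs $c$ little:

$$P(c(1_{H^c}-u))\le\sum_{j=1}^J\eta_j4^{1-j}\lambda+4^{-J}\lambda=O(\varepsilon\lambda),\tag{4}$$

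$$N((1-c)(1_H-v))\le3\varepsilon N(H)+\sum_{j=1}^J3\eta_j4^{1-j}b+4^{-J}b=O(\varepsilon b).\tag{5}$$

*Step 2: estimates.* Draw $CK/(\varepsilon^2\min\{\lambda,b\})$ fresh examples, for a large constant $C$. Apply Lemma 5 to the positives in $B_j$, with $\eta=\eta_j$, $M=O(4^ja)$, $w=w_j=(j+1)4^{-j}\lambda$, and failure probability $2^{-j}\delta$. The sample is large enough, because the numerator in that lemma is $O((j+1)K)$ and its denominator is $(j+1)\varepsilon^2\lambda$. For all $g\in\mathcal C$ we get

$$P(B_j\setminus g)\le(1+\eta_j)\hat P(B_j\setminus g)+\eta_jw_j.$$

Now $(1-3\eta_j)(1+\eta_j)\le1-2\varepsilon$ and $\sum_j\eta_jw_j=O(\varepsilon\lambda)$. Summing over the layers gives

$$P(v(1-g))\le(1-2\varepsilon)\hat P(H\setminus g)+O(\varepsilon\lambda).\tag{6}$$

The same argument applies to the negatives in $A_j\cap g$, with $M=O(4^jkb)$ and $w=(j+1)4^{-j}b$. Since $(1-\eta_j)(1+\eta_j)\le1$, it gives

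$$N(ug)\le(1+\varepsilon)\hat N(g\setminus H)+O(\varepsilon b).\tag{7}$$

We apply Lemma 5 twice more, with $\eta=\varepsilon$. The negatives in $H\cup c$ have mass $O(b)$. Taking $w=b$, we find that for all $g$,

$$|\hat N(\tilde g1_H)-N(\tilde g1_H)|=O(\varepsilon b),\qquad |\hat N(c\setminus H)-N(c\setminus H)|=O(\varepsilon b).\tag{8}$$

The positives outside $H\cap c$ have mass $O(a)$. Taking $w=\lambda$, we find that

$$|\hat P(f)-P(f)|\le\varepsilon(\hat P(f)+\lambda)\tag{9}$$

for $f=1_{H\setminus c}$ and for every $f=ug(1-g')$ with $g,g'\in\mathcal C$.

*Step 3: the output.* Put $F(g)=\hat N(\tilde g1_H)+\hat N(g\setminus H)$. By (5) and (8), $F(c)\le(1+C_1\varepsilon)b$ for a universal constant $C_1$. Call $g\in\mathcal C$ *admissible* if $F(g)\le(1+C_1\varepsilon)b$. Then $c$ is admissible. By (7) and (8), every admissible $g$ has $N(\tilde g)\le b+O(\varepsilon b)$.

Choose an admissible $g_1$ maximizing

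$$S(g)=\hat P(ug)-(1-\varepsilon)\hat P(H\setminus g).$$

Then choose an admissible $g_2$ maximizing $\hat P(ug_2(1-g_1))$, and output

$$h=\tilde g_1+4\varepsilon\,ug_2(1-g_1).$$

The second term is nonzero only where $\tilde g_1=0$, so $h$ takes values in $[0,1]$. Moreover, $N(h)\le N(\tilde g_1)+4\varepsilon N(\tilde g_2)\le b+O(\varepsilon b)$.

*Step 4: true positives.* Write

$$W=\hat P(uc(1-g_1)),\qquad W'=\hat P(ug_1(1-c)),\qquad Q=\hat P(H\setminus g_1).$$

By the choice of $g_1$,

$$E:=S(g_1)-S(c)=W'-W-(1-\varepsilon)\big(Q-\hat P(H\setminus c)\big)\ge0.$$

In particular, $W'\le E+W+Q$. Using (4), and then (6) and (9), we obtain

$$\begin{aligned}
P(\tilde g_1)-P(c)&\ge P(H\setminus c)-P(v(1-g_1))+P(ug_1(1-c))-P(uc(1-g_1))-O(\varepsilon\lambda)\\
&\ge(1-\varepsilon)\hat P(H\setminus c)-(1-2\varepsilon)Q+(1-\varepsilon)W'-(1+\varepsilon)W-O(\varepsilon\lambda)\\
&=E+\varepsilon Q-\varepsilon W'-\varepsilon W-O(\varepsilon\lambda)\\
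&\ge-2\varepsilon W-O(\varepsilon\lambda).
\end{aligned}$$

Since $c$ is admissible, $\hat P(ug_2(1-g_1))\ge W$. By (9), the second term of $h$ therefore adds true positive mass at least $4\varepsilon((1-\varepsilon)W-\varepsilon\lambda)\ge2\varepsilon W-O(\varepsilon\lambda)$. Thus $P(h)\ge P(c)-O(\varepsilon\lambda)$. ■

**Proof of the upper bound in Theorem 1:** Let $c$ witness feasibility. Its recall may exceed $r$, so we first thin it. Append an independent uniform coordinate in $[0,1]$ to each point, and use the class of sets $g\times[0,\theta]$ with $g\in\mathcal C$ and $\theta\in[0,1]$. This class has VC-dimension $O(d)$. Its member with $g=c$ and $\theta=t/P(c)$ has false negative mass $a$ and false positive mass at most $b$. Averaging the final output over the extra coordinate gives a randomized classifier on $X$ with the same masses.

If $\alpha_*\le\beta$, apply Theorem 7 with $\varepsilon=\beta/8$. Otherwise apply it with $\varepsilon=\alpha_*/8$, exchanging the labels and the roles of $a$ and $b$, and complementing the class and the output. In either case, $O((d\log(2k)+L)/\Phi)$ examples give $h_0$ with

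$$P(1-h_0)\le(1+\alpha_*/8)a,\qquad N(h_0)\le(1+\beta/8)b.$$

Pad at rate $\beta b/8$, that is, set $h=h_0+(\beta b/8)(1-h_0)$. Since $\alpha_*\le\alpha+\beta b$,

$$P(1-h)\le(1-\beta b/8)(1+\alpha_*/8)a\le(1+\alpha)a.$$

Since $\alpha_*a\le\beta t$, we also have $P(h)\ge(1-\beta/8)t>0$. Hence $N(h)\le(1+\beta/4)\omega t\le(1+\beta)\omega P(h)$, which proves (2). ■

### 3.5 Matching Lower Bounds

We use the Bretagnolle-Huber inequality (see Tsybakov, 2009) in the following form. If a test distinguishes $D$ from $D'$ using $n$ examples, with both error probabilities at most $\delta\le1/8$, then

$$n\,\mathrm{KL}(D\Vert D')\ge\log\frac1{4\delta}\ge\frac L3\ge\log2.\tag{10}$$

**Lemma 8** *Let $q\ge2$, and let distributions $D_I$, $I\in[q]^\ell$, have pairwise KL divergence at most $\kappa$. Suppose that for every $I$, an estimator given $n$ examples from $D_I$ recovers at least $4\ell/5$ coordinates of $I$ with probability $1-\delta$. Then $n\kappa=\Omega(\ell\log q+L)$.*

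**Proof:** The estimator distinguishes two indices that differ in every coordinate, so $n\kappa\ge L/3\ge\log 2$ by (10). Now let $I$ be uniform. If the sample came from a fixed $D_{I_0}$ independently of $I$, Chernoff's bound would limit the probability of success to

$$\exp(-\ell\,\mathrm{kl}(\tfrac45\Vert\tfrac1q))\le\exp(-0.07\,\ell\log q),$$

where $\mathrm{kl}$ is the binary divergence. The true joint law of $I$ and the sample has divergence at most $n\kappa$ from this one. Data processing gives $n\kappa\ge\frac78\cdot0.07\,\ell\log q-\log2$. Combining the two bounds proves the lemma. ■

**Proof of the lower bounds in Theorem 1:** The assumptions give $\mu\le1/64$, $b\le r/64$, and $\alpha\le\min\{1,t/a\}/200$. If $\alpha<16\beta b$, raise it to $16\beta b$. This makes the task easier, preserves the assumptions, and changes $\Phi$ and $\log(2k)$ by bounded factors. We may therefore assume that

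$$\alpha_*=\min\{\alpha,\beta t/a\}\ge16\beta b.$$

Put

$$\varepsilon=\max\{\alpha_*,\beta\},\qquad \pi=\frac{\alpha_*a}{\varepsilon},\qquad \nu=\frac{\beta b}{\varepsilon},\qquad \eta=100\varepsilon\le\frac12,\qquad \omega'=\frac\nu\pi.$$

Then $\Phi=\varepsilon^2\min\{\pi,\nu\}$ and $\omega'\ge\omega$. Also,

$$(\omega'-\omega)\alpha a\le\beta b.\tag{11}$$

Indeed, if $\alpha=\alpha_*$ then $\omega'\alpha a=\beta b$, and otherwise $\omega'=\omega$.

*The distributions.* Let $q$ be an integer with $2\le q\le k+1$. Take two points $z_+,z_-$ and $\ell$ blocks of $q$ points each. An index $I\in[q]^\ell$ marks one point in each block. There are two cases.

- **Case 1: $\alpha_*\le\beta$.** Here $\pi=a/k\le t$, $\nu=b$, and $kb\le1/16$. Let $c_I$ consist of $z_+$ and the marked points.
- **Case 2: $\alpha_*>\beta$.** Here $\pi=a$, $\nu=b/k$, and $ka\le t$. Let $c_I$ consist of $z_+$ and the unmarked block points.

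Each block point in $c_I$ receives positive and negative masses $(\pi/\ell,\nu/\ell)$. Each block point outside $c_I$ receives $((1-\eta)\pi/\ell,\nu/\ell)$ if $\pi\le\nu$, and $(\pi/\ell,(1+\eta)\nu/\ell)$ otherwise. The point $z_+$ receives the masses needed to make $P(c_I)=t$ and $N(c_I)=b$. These are nonnegative in both cases. The point $z_-$ receives the masses needed to bring the totals to $\mu$ and $1-\mu$.

The block points outside $c_I$ have total positive mass at most $a$ and total negative mass at most $3/32$. Thus $0\le P(z_-)\le a$ and $N(z_-)\ge7/8$, and we have defined a feasible distribution $D_I$.

The masses at $z_\pm$ do not depend on $I$. Two of the distributions differ by at most one exchange of two probabilities in each block. Exchanging $e$ and $e'$ contributes $(e-e')\log(e/e')\le(e-e')^2/\min\{e,e'\}$ to the divergence. Hence the pairwise divergences are at most

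$$\kappa=2\eta^2\min\{\pi,\nu\}=O(\Phi).$$

*A successful classifier finds the marks.* Let $h$ satisfy (2), and put $\Lambda=N-\omega'P$. By (2) and (11),

$$\Lambda(h)-\Lambda(c_I)\le\beta\omega P(h)+(\omega'-\omega)(t-P(h))\le\beta\omega P(h)+\beta b.$$

The signed measure $\Lambda$ vanishes on the block points in $c_I$. It equals $\eta\nu/\ell=100\beta b/\ell$ on each other block point. Further, $\Lambda(z_+)=(\omega-\omega')t\le0$, and $\Lambda(z_-)\ge3/4$ because $\omega'a\le1/16$ in both cases. Let $\gamma=h(z_-)$, and let $\sigma$ be $1/\ell$ times the sum of $h$ over the block points outside $c_I$. Then

$$100\beta b\,\sigma+\tfrac34\gamma\le\beta\omega P(h)+\beta b.\tag{12}$$

Let $\sigma'$ be $1/\ell$ times the sum of $1-h$ over the block points in $c_I$. The recall requirement gives

$$t-\alpha a\le P(h)\le t-\pi\sigma'+\pi\sigma+\gamma a,\qquad\text{so}\qquad \sigma'\le\sigma+\frac{(\alpha+\gamma)a}{\pi}.\tag{13}$$

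In Case 1, we have $\omega P(h)\le b+\omega'(\pi\sigma+\gamma a)\le b+b\sigma+\gamma/16$. So (12) gives $\sigma\le2/99$ and $\gamma\le4\beta b$, whence $\gamma a/\pi=\gamma k\le\beta/4$. If $\alpha=\alpha_*$ then $\alpha a/\pi=\beta$, and otherwise $\pi=t$. Either way, $\alpha a/\pi\le1/200$.

In Case 2, we have $t\ge\mu/2$, so $\omega P(h)\le2b$. Then (12) gives $\sigma\le3/100$ and $\gamma\le4\beta b$. Here $a/\pi=1$.

In both cases, (13) now shows that $\sigma+\sigma'\le1/5$. Guess the mark in each block by maximizing $h$ in Case 1 and minimizing $h$ in Case 2. A block with a wrong guess contributes at least one to $\ell(\sigma+\sigma')$. So at least $4\ell/5$ guesses are correct, and Lemma 8 gives

$$m_{\mathcal C}=\Omega((\ell\log q+L)/\Phi)$$

whenever $\mathcal C$ realizes every $c_I$ on these points.

*The classes.* For any class with $d\ge4$, take $q=2$ and $\ell=\lfloor d/2\rfloor-1$, and use points from a shattered set. This proves the first lower bound.

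For the second, take $q=\lfloor k\rfloor+1$, so that $q^2\ge2k$. The class of all the $c_I$ has VC-dimension $\ell$, which gives an example for every $d\ge1$. For halfspaces, take $\ell=\lfloor(d-1)/2\rfloor-1$ and place the points on the curve $z\mapsto(z,z^2,\dots,z^{d-1})$. Any $\ell+1$ of them can be separated from the rest by a hyperplane, using the polynomial $\prod_i(z-z_i)^2$ with roots at their parameters. Either $c_I$ or its complement has exactly $\ell+1$ points, so halfspaces realize every $c_I$. ■

**Recap** Three special cases show what Theorem 1 says.

1. *Realizable learning.* Let $\mu,\epsilon\le1/2$, $p=r=1-\epsilon$, and $\alpha=\beta=1$. Then $k=1$ and $\Phi=\mu\epsilon$. Rounding $h$ at $1/2$ at most doubles each error mass, so we recover the upper bound of Juba and Le with a Boolean classifier.
2. *Agnostic learning with equal tolerances.* With the same targets and $\alpha=\beta$, we have $k=1$ and $\Phi=\mu\epsilon\alpha^2$. Thus $O((d+L)/(\mu\epsilon\alpha^2))$ examples give precision and recall errors at most $(1+\alpha)\epsilon$. Juba and Le's bound at this sample size is $3(1+\alpha)\epsilon$. In the range of our lower bounds, this sample size is optimal for every class with $d\ge4$.
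3. *Fixed targets.* Let the constants depend on $p$ and $r$. Then $a,b,t=\Theta(\mu)$, $\beta=\Theta(\Delta_{\rm prec})$, and $\alpha_*=\Theta(\rho\Delta_{\rm prec})$. This gives (1) whenever $\mu$ and the tolerances are sufficiently small.

## 4 Learning Without Any Loss of Recall

In this section $\Delta_{\rm rec}=0$ and $\Delta=\Delta_{\rm prec}$. We assume that $p\ge64\mu$ and $\beta\le1/200$, and we let constants depend on the targets. By Theorem 1, the sample complexity for halfspaces with $d\ge5$ is

$$\Theta\left(\frac{d\log(1/\mu)+\log(1/\delta)}{\mu^2\Delta^2}\right).$$

We examine three features of the task: randomized output, a known recall target, and the promise of feasibility.

### 4.1 Randomization Is Necessary

**Proposition 9** *If $d\ge4$, then no finite sample size suffices for a learner that outputs Boolean classifiers.*

**Proof:** Take four shattered points, and let $0<\xi<\pi=\min\{a,t\}/4$. Give $z_+$ positive and negative masses $(t-\pi,0)$. Give two further points the masses $(\pi,b)$ and $(\pi-\xi,b)$, in an unknown order. Put the remaining masses on $z_-$. Both resulting distributions are feasible.

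A Boolean classifier that meets the precision requirement must exclude $z_-$. It cannot include both of the two further points, since $2b>(1+\beta)\omega(t+\pi)$. To attain recall $r$, it must include the heavier one. It therefore identifies the order. The divergence between the two distributions tends to zero with $\xi$, so (10) rules out any fixed sample size. ■

### 4.2 The Best Recall Need Not Be Known

**Corollary 10** *Fix $p$ and $r_0\in(0,1/2)$. There is a learner using $O((d\log(1/\mu)+\log(1/(\Delta\delta)))/(\mu^2\Delta^2))$ examples with the following property. For each $c\in\mathcal C$ with precision at least $p$ and unknown recall $r\in[r_0,1-r_0]$, with probability $1-\delta$ its output has precision at least $p-\Delta$ and recall at least $r$. The constant depends on $p$ and $r_0$.*

**Proof:** Let $\varepsilon$ be a small constant multiple of $\Delta$. Cover $[\omega r_0\mu,\omega\mu]$ by a geometric grid of ratio $1+\varepsilon$, which has $O(1/\Delta)$ points. For each grid point $b$, run Theorem 7 with $a=\mu$ and $k=1/(r_0b)$, and pad its output at rate $\varepsilon b$ to obtain $h_b$. Use one sample for all the runs, and divide a failure probability of $\delta/2$ among them.

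For every grid point $b\ge\omega r\mu$, we have $N(h_b)\le(1+2\varepsilon)b$ and

$$P(1-h_b)\le(1-\varepsilon b)\big(P(1-c)+\varepsilon br_0\mu\big)\le P(1-c).$$

For the smallest such $b$, the precision of $h_b$ is at least $p-\Delta/4$. All of these classifiers have $P(h_b)\ge r_0\mu$, so $O(\log(1/(\Delta\delta))/(\mu\Delta^2))$ fresh examples estimate their precisions to within $\Delta/4$, with probability $1-\delta/2$. Return $h_b$ for the largest grid point whose estimated precision is at least $p-\Delta/2$. This grid point is at least $\omega r\mu$, so both guarantees hold. ■

### 4.3 Guaranteeing Recall on Every Distribution

Call a learner *safe* if it solves our task and also attains recall $r$, with probability $1-\delta$, on every infeasible distribution with base rate $\mu$. Safety brings in a third power of $1/\mu$, in a term that does not involve $d$.

**Corollary 11** *For every $\mathcal C$, there is a safe learner using*

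$$O\left(\frac{d\log(1/\mu)}{\mu^2\Delta^2}+\frac{\log(1/\delta)}{\mu^3\Delta^2}\right)$$

*examples. This is optimal for halfspaces with $d\ge5$.*

**Proof:** Run Theorem 1 with $\alpha=0$, with $\beta/4$ in place of $\beta$, and with failure probability $\delta/2$. Let $\zeta=\beta b(1-r)/16=\Theta(\mu\Delta)$. Use $O(L/(\mu\zeta^2))$ fresh examples to estimate the recall of the output to within $\zeta$, with probability $1-\delta/2$. If the estimate is below $r-\zeta$, return the constant classifier $1$. Otherwise pad at rate $\beta b/8$, which leaves false negative mass at most $(1-\beta b/8)(a+2\zeta\mu)\le a$. On a feasible distribution the test is passed. Padding then adds false positive mass at most $\beta\omega t/8$, so (2) holds.

The first term is necessary by Theorem 1. For the second, let $D$ give masses $(t,b)$ to $z_+$ and $(a,1-\mu-b)$ to $z_-$. This distribution is feasible. Obtain $D'$ by moving positive mass $\xi=4\beta ab$ from $z_+$ to $z_-$. On $D$, the precision requirement implies

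$$h(z_-)\big(1-\mu-b-(1+\beta)\omega a\big)\le\beta b,$$

so $h(z_-)\le2\beta b$. On $D'$, recall $r$ requires $h(z_-)\ge\xi/(a+\xi)>2\beta b$. A safe learner therefore distinguishes the two. Since $\mathrm{KL}(D'\Vert D)\le\xi^2(1/a+1/t)=O(\mu^3\Delta^2)$, inequality (10) completes the proof. ■

## 5 Conclusions: What the Tolerances Mean in Practice

The cost of class imbalance depends on how the requirements are written. For fixed targets and comparable tolerances, the overhead of $1/\mu$ found by Juba and Le persists in agnostic learning, including at precision below $1/2$. If no recall may be lost, every class of VC-dimension at least four pays a second factor of $1/\mu$ in the worst case.

Formula (1) also tells a practitioner which concessions are worth making. A recall tolerance below $\mu\Delta_{\rm prec}$ is, up to constants, no better than none. Between $\mu\Delta_{\rm prec}$ and $\Delta_{\rm prec}$, the data requirement falls roughly in inverse proportion to the recall tolerance. Beyond $\Delta_{\rm prec}$, and within the range of our lower bounds, giving up more recall saves only a constant factor.

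## 6 Future Work

For an individual class, our bounds leave a gap of $\log(2k)$. It would be useful to have a combinatorial parameter that determines how much of this factor a given class must pay. Our learner also enumerates the labelings of a sample, and we do not know whether polynomially many calls to an empirical risk minimizer achieve the same bound. Finally, Proposition 9 separates Boolean from randomized classifiers at zero recall tolerance. We have not determined the sample complexity with Boolean outputs for general positive tolerances.
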